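\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\xb}{\bm{x}}
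\newcommand{\yb}{\bm{y}}
\newcommand{\rb}{\bm{r}}
\newcommand{\gb}{\bm{g}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\lb}{\bm{\lambda}}
\newcommand{\rhob}{\bm{\rho}}
\newcommand{\one}{\bm{1}}
\newcommand{\sat}{\sigma_{\mathrm{SAT}}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\begin{frontmatter}

\title{Random Scenario Generation Has the Optimal Exponent for Two-Stage Quantile Minimization under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Contextual quantile minimization leads to a non-convex problem: minimize the $\tau$-quantile of a linear recourse cost over a polytope in $\R^n$, given $N$ weighted scenarios. In this paper, we study how much computation is saved if the tail probability $1-\tau$ may be inflated by a factor $K>1$. We show that $O\big((K/(K-1))^{n+1}\big)$ runs of a random scenario generation method suffice, and each run solves only linear programs. Our main result is a matching reduction. When $\tau$ is part of the input, the optimal exponent of the problem equals that of circuit satisfiability with $n\log_2(K/(K-1))$ inputs. Hence, under the randomized strong exponential time hypothesis (SETH), the base $K/(K-1)$ is optimal for every rational $K>1$. Under the same hypothesis, exact solution requires time $N^{(1-o(1))n}$, and the best base for relaxing the fixed level $0.95$ to $0.90$ lies between $1.94$ and $2$. Under the randomized exponential time hypothesis, the best factor attainable in polynomial time has order $n/\log n$. For methods that access the second stage only through cuts, the base $K/(K-1)$ is necessary without any hypothesis. The lower bounds are worst-case and use coefficients that are large but of polynomial bit length.
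\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A risk-averse planner often wants a decision whose cost stays below a small threshold with a prescribed probability $\tau$. This amounts to minimizing the $\tau$-quantile of the cost. When covariates are observed before the decision is made, historical scenarios can be weighted by their similarity to the current context \citep{BK}. \citet{TSW} combined these two ideas for two-stage linear programs. They proved that the resulting decisions are consistent, and they designed a stochastic inexact constraint generation method (SiCG) that terminates after finitely many mixed-integer master problems.

Finite termination leaves open how much computation the model requires. Two features of the model suggest that it might be easier than a general mixed-integer program. First, the number $n$ of first-stage variables is often much smaller than the number of scenarios and the size of the second stage. Second, the scenario weights are estimates, so a planner may accept a slightly lower level than $\tau$. For example, a cost threshold that is optimal at level $0.95$ might be guaranteed only at level $0.90$. The tail probability is then inflated by the factor $K=2$.

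We determine the price of such a guarantee. With inflation $K$, each first-stage variable costs as much as
\[
\log_2\frac{K}{K-1}
\]
input bits in the satisfiability problem for Boolean circuits, and the correspondence holds in both directions. No algorithm for circuit satisfiability is known to improve on the exponent of exhaustive search. Unless one exists, the best worst-case exponent for quantile minimization is attained by adding random scenarios to a linear program and restarting.

\subsection{Contributions}

Our results concern linear recourse, a polytope of continuous first-stage decisions, and finitely many scenarios. Write $\kappa=K/(K-1)$. The contributions fall into three groups.

\begin{itemize}
\item \textit{Algorithm.} One polynomial-time run of random scenario generation achieves inflation $K$ with probability at least $\kappa^{-(n+1)}$ (Theorem~\ref{thm:alg}). This is a short consequence of the scenario bound of \citet{CG}, and it provides the benchmark for the rest of the paper.

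\item \textit{Complexity.} Our main result is a randomized polynomial-time reduction that embeds a circuit with almost $n\log_2\kappa$ inputs into an instance with $n$ first-stage variables (Theorem~\ref{thm:reduction}). It follows that, when $\tau$ is part of the input, the two problems have the same optimal exponent (Theorem~\ref{thm:exponent}). In particular, the base $\kappa$ is optimal for every rational $K>1$ under the randomized strong exponential time hypothesis (SETH). The proof uses neither the PCP theorem nor a gap hypothesis.

\item \textit{Consequences.} Under the randomized exponential time hypothesis (ETH), the inflation attainable in polynomial time has order exactly $n/\log n$ (Corollary~\ref{cor:poly}). Under SETH, the exponent of the $N^{n+1}$ enumeration method for the exact problem cannot be reduced by a constant factor (Corollary~\ref{cor:exact}). For fixed levels, SETH gives a smaller base, which approaches $\kappa$ as the levels approach one (Theorem~\ref{thm:fixed}). Finally, a method that learns the second stage only through cuts needs $\kappa^{(1-o(1))n}$ cuts, even if its master problems are solved for free (Theorem~\ref{thm:cuts}). This last bound is unconditional.
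\end{itemize}

The hard instances have large coefficients of polynomial bit length. Our lower bounds therefore do not exclude faster methods for well-conditioned or specially structured recourse problems.

\subsection{Organization of the Paper}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:problem} defines the problem and its approximate solutions, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:reduction} builds the reduction, from which Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:conclusion} concludes. All proofs are in \ref{app:proofs}.

\section{Relevant Literature}\label{sec:lit}

Two lines of research are relevant: solution methods for quantile and chance-constrained programs, and lower bounds for optimization with violated constraints.

\subsection{Computational Methods}

Exact methods usually attach a binary variable to each scenario and then strengthen or decompose the formulation \citep{LAN,Luedtke,PVP,TSW}. In small dimension, one can instead enumerate the sets of scenarios that determine a solution \citep{Matousek}. Relaxing the level is a standard way to obtain finite-sample guarantees for these models \citep{LA}.

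The scenario approach enforces all constraints of a random sample \citep{CC}, and \citet{CG} found the sharp bound on its violation probability. Repeating the sample until it avoids every discarded scenario is the idea of random sample consensus \citep{FB}. \citet{NS} used this idea to bound chance-constrained optima from below. \citet{BermanKarpinski} used sampling to approximate the minimum number of unsatisfied linear equations within a factor of order $n/\log n$. Our algorithm belongs to this family. What is new is that its exponent cannot be improved.

\subsection{Lower Bounds}

Quantile and chance-constrained programs with finitely many scenarios are NP-hard \citep{BR,LAN}. Minimizing the number of violated linear constraints is hard to approximate within every constant, and within almost polynomial factors under a stronger assumption \citep{ABSS,AK}. Polynomial factors have recently been reached for related coding and lattice problems, by reductions that decode sparse solutions from tables of polynomial evaluations; see \citet{Gao} for an account, and \citet{HS}. For robust fitting, \citet{CCN} proved W[1]-hardness in the dimension. For linear equations over finite fields, \citet{BHIRW} proved exponential-time hardness of approximation under ETH. These results do not identify the base of the exponential as a function of the approximation ratio.

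The closest result of that kind is due to \citet{EKMNS}. They determined optimal bases for approximating monotone subset problems in an oracle model. Their exponent is the size of the ground set, which here would be the number of scenarios. Our exponent is the number of continuous first-stage variables, and our main lower bound applies to explicitly given linear programs.

Several ideas in the reduction have precedents. \citet{Umans} used dispersers to encode witnesses as sparse sets. \citet{Marx} used perfect hashing to create gaps for monotone circuits; see also \citet{GLRZ}. Decoding short, locally consistent lists appears in \citet{GRS}. Our linear program is a constant level of the hierarchy of \citet{SA}. Our encoding is a random tree code of the kind used in sequential decoding \citep{WR}, and its decreasing budgets resemble the power allocation of sparse superposition codes \citep{JB}. Its rate $\ln\kappa$ is the capacity of the additive exponential noise channel \citep{Verdu}. We prove all the properties of these objects that we need.

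\section{Quantile Minimization with a Relaxed Level}\label{sec:problem}

We state the problem in Section~\ref{sec:model} and define approximate solutions in Section~\ref{sec:approx}. Throughout, $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Inequalities between vectors are coordinatewise, and $|\rb|=\sum_j r_j$ for $\rb\ge\bm 0$.

\subsection{The Quantile Minimization Problem}\label{sec:model}

Following \citet{TSW}, the cost of a first-stage decision $\xb\in\calX\subseteq\R^n$ under the parameter $\xib$ is
\begin{equation}\label{eq:recourse}
f(\xb,\xib)=\min\big\{\bm q^\top\yb \;\big|\; \bm T\xb+\bm W\yb+\bm C\xib\ge\bm h,\ \yb\ge\bm 0\big\}.
\end{equation}
We are given scenarios $\xib^1,\dots,\xib^N$ with positive weights $w_1,\dots,w_N$ that sum to one. In the contextual model, these are the local regression weights at the observed context. Put $w(S)=\sum_{i\in S}w_i$. For $\tau\in(0,1)$, the problem is
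\begin{equation}\label{eq:problem}
v(\tau)=\min_{\xb\in\calX}Q_\tau(\xb),\qquad
Q_\tau(\xb)=\min\Big\{t \;\Big|\; \sum_{i=1}^N w_i\one\big(f(\xb,\xib^i)\le t\big)\ge\tau\Big\}.
\end{equation}
We impose the following condition on every instance.

\begin{assumption}\label{as:instance}
All data are rational, $\calX$ is a nonempty polytope given by linear inequalities, and $f(\xb,\xib^i)$ is finite and positive for all $\xb\in\calX$ and $i\in[N]$.
\end{assumption}

We write $|\calI|$ for the encoding length of an instance $\calI$. The value $Q_\tau(\xb)$ at a given point is found by solving $N$ linear programs.

\subsection{Approximate Solutions}\label{sec:approx}

\begin{definition}
Let $0<\tau'<\tau<1$. A point $\xb\in\calX$ is a \emph{$(\tau,\tau')$-solution} if $Q_{\tau'}(\xb)\le v(\tau)$. For $K>1$, a \emph{$K$-approximation} is a randomized algorithm that, on every instance with $K(1-\tau)<1$, returns with probability at least $2/3$ a $(\tau,\tau')$-solution for $\tau'=1-K(1-\tau)$.
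\end{definition}

Thus, the optimal cost threshold is kept, and the probability of exceeding it may grow by the factor $K$. Algorithms are understood to output points of $\calX$ of polynomial encoding length. We always use the notation
\begin{equation}\label{eq:kappa}
\kappa=\frac{K}{K-1},\qquad\text{which equals }\ \frac{1-\tau'}{\tau-\tau'}\ \text{ when }\ \tau'=1-K(1-\tau).
\end{equation}

\section{Random Scenario Generation Method}\label{sec:alg}

For $S\subseteq[N]$, let $(t_S,\xb_S)$ be the lexicographically smallest point of
\begin{equation}\label{eq:master}
\big\{(t,\xb)\;\big|\; t\ge0,\ \xb\in\calX,\ f(\xb,\xib^i)\le t\ \text{ for all } i\in S\big\}.
\end{equation}
It is found in polynomial time by $n+1$ linear programs, with one copy of the second-stage variables for each $i\in S$. Let $V(S)=\{i\mid f(\xb_S,\xib^i)>t_S\}$ be the set of violated scenarios. Algorithm~\ref{alg:rsg} enlarges $S$ at random until $V(S)$ has small weight. Note that the new scenario is drawn from all remaining scenarios, whether violated or not.

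\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Initialization:} Set $S=\emptyset$ and compute $(t_S,\xb_S)$ and $V(S)$.\;
\While{$w(V(S))>1-\tau'$}{
\textbf{Step 1: Sampling.} Draw $i\in[N]\setminus S$ with probability proportional to $w_i$, and add it to $S$.\;
\textbf{Step 2: Master Problem.} Compute $(t_S,\xb_S)$.\;
\textbf{Step 3: Subproblems.} Evaluate all $N$ scenarios at $\xb_S$ to obtain $V(S)$.\;
}
Return $\xb_S$.\;
\caption{One run of random scenario generation}\label{alg:rsg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{as:instance}, for any $0<\tau'<\tau<1$, Algorithm~\ref{alg:rsg} stops after at most $N$ iterations. It returns a $(\tau,\tau')$-solution with probability at least
\[
\Big(\frac{\tau-\tau'}{1-\tau'}\Big)^{n+1}.
\]
Consequently, performing $\lceil2\kappa^{n+1}\rceil$ independent runs and keeping the point with the smallest $Q_{\tau'}$ is a $K$-approximation with running time $\kappa^{n+1}\poly(|\calI|)$.
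\end{theorem}

\begin{example}
Let $n=6$, $\tau=0.95$ and $\tau'=0.90$. Then $\kappa=2$, and $256$ runs suffice. This number does not depend on the number of scenarios, the weights, or the second stage.
\end{example}

\section{Reduction from Circuit Satisfiability}\label{sec:reduction}

In this section, we embed a Boolean circuit $\Phi$ with $d$ inputs into problem~\eqref{eq:problem}. We write $|\Phi|\ge d$ for the size of the circuit.

The plan is as follows. The scenarios impose upper bounds on the coordinates of $\xb$, and raising $x_j$ to level $r_j$ sacrifices $r_j$ scenarios. Each assignment $a$ of the inputs is given a vector of levels $\lb(a)$ with total $A$, called its load. A satisfying assignment will yield a cheap decision that sacrifices $A$ scenarios. An approximate solution may sacrifice $KA$ scenarios, and may distribute them over the coordinates in any way. In Section~\ref{sec:code}, we choose the loads so that every such distribution accommodates only a few partial assignments. In Section~\ref{sec:lp}, we give one linear program that rules out every such small family. In Section~\ref{sec:hard}, this linear program becomes the second stage.

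\subsection{Encoding Assignments as Loads}\label{sec:code}

The constant $\kappa$ comes from the following inequality.

\begin{lemma}\label{lem:items}
Let $R>0$, let $m\ge1$ be an integer, and put $c_k=(R/n)\sum_{i=k}^m 1/i$ for $k\in[m]$. Let $\rhob\in\R^n_+$ satisfy $|\rhob|\le R$, and let $\phi_k$ be the fraction of coordinates $j$ with $\rho_j\ge c_k$. Then
\[
\sum_{k=1}^m c_k=\frac mn R\qquad\text{and}\qquad \prod_{k=1}^m\phi_k\le\frac{m!}{m^m}.
\]
\end{lemma}

Think of $\rhob$ as the capacity that remains in each coordinate, and place $m$ items of sizes $c_1,\dots,c_m$ in random coordinates. The items use the fraction $m/n$ of the budget $R$. However the capacity is arranged, they all fit with probability at most about $e^{-m}$. Each such step can therefore carry about $m/\ln2$ bits of an assignment. About $(n/m)\ln\kappa$ steps can be made before the fraction $1/K$ of the initial budget is spent, which gives $n\log_2\kappa$ bits in total.

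To make this precise, fix $\delta>0$. Choose an integer $m=m(\delta)$ so large that
\begin{equation}\label{eq:mb}
b:=\Big\lfloor\log_2\frac{e^{m-3}}{4\sqrt m}\Big\rfloor\qquad\text{satisfies}\qquad m\le(1+\delta)\,b\ln2 .
\end{equation}
This is possible because $b\ln 2=m-O(\log m)$. We consider positive integers $d,n$ and a rational $K>1$ with
\begin{equation}\label{eq:rate}
(n-m)\ln\kappa\ \ge\ (1+\delta)\,d\ln2+2m ,
\end{equation}
and we put
\begin{equation}\label{eq:params}
s=\lceil d/b\rceil,\qquad B=\lceil sn\kappa\rceil,\qquad L=n\lceil\log_2(B+1)\rceil+7 .
\end{equation}
A \emph{word} is a sequence of between $1$ and $s$ letters from $\calA=\{0,\dots,2^b-1\}$. A word of length $s$ has at least $d$ bits, and its first $d$ bits form an assignment.

\begin{lemma}\label{lem:code}
Fix $\delta>0$ and suppose that \eqref{eq:rate} holds. In randomized polynomial time, one can compute an integer $A$ with $1\le A\le B/K$ and a description of a map $\lb$ from words to $\Z^n_+$ with the following properties.
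\begin{enumerate}
\item[(a)] The map $\lb$ can be evaluated in time polynomial in $d$, $n$ and $\log B$.
\item[(b)] If $a'$ is a prefix of $a$, then $\lb(a')\le\lb(a)$. Every word $a$ of length $s$ has $|\lb(a)|=A$.
\item[(c)] With probability at least $0.99$, the following holds simultaneously for all $\rb\in\Z^n_+$ with $|\rb|\le B$: fewer than $L$ words $a$ satisfy $\lb(a)\le\rb$.
\end{enumerate}
\end{lemma}

Property~(c) counts words of all lengths. If $\rb$ were known, we could therefore list the words that fit by extending prefixes one letter at a time.

\subsection{Searching a Short List by Linear Programming}\label{sec:lp}

The vector $\rb$ depends on the decision, so it is not known when the instance is built. We need a single linear program that performs the search for every $\rb$.

A \emph{program} is a sequence of nodes, each with a finite range. Its input nodes $Y_1,\dots,Y_s$ have range $\calA$. Every other node is a function, given by a table, of at most two earlier nodes, called its arguments. The \emph{stage} of $Y_l$ is $l$. The stage of any other node is the largest stage of its arguments, or zero if it has none. A node $G$ of stage at most $l$ has a well-defined value $G(a)$ on every word $a$ of length $l$.

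Let $P$ be the smallest prime larger than $\max\{2^b,sL^2\}$. For each $p\in\{0,\dots,P-1\}$, we append to the program the hash nodes
\begin{equation}\label{eq:hash}
H_{p,1}=Y_1,\qquad H_{p,l}=(pH_{p,l-1}+Y_l)\bmod P\quad(2\le l\le s).
\end{equation}
Let $\calM$ be the polytope of all families $\mu=(\mu_U)$, indexed by the nonempty sets $U$ of at most five nodes, such that
\begin{enumerate}
\item[(M1)] $\mu_U$ is a probability distribution on the joint values of the nodes in $U$;
\item[(M2)] $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subset U$;
\item[(M3)] if $U$ contains a non-input node and its arguments, then $\mu_U$ gives no mass to values that contradict the table of that node.
\end{enumerate}
We write $\mu_G$ for $\mu_{\{G\}}$. Each word of length $s$ defines a point of $\calM$ that consists of point masses. The number $D$ of coordinates of $\mu$ is polynomial in $L$, $s$ and the size of the program.

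Let $\calF$ be a set of \emph{forbidden} pairs $(G,\alpha)$, each consisting of a node and a value. A word $a$ of length $l$ is \emph{admissible} if $(G,G(a))\notin\calF$ for all nodes $G$ of stage at most $l$.

\begin{lemma}\label{lem:lp}
Suppose that at most $L$ words of each length are admissible, and that no word of length $s$ is admissible. Then every $\mu\in\calM$ satisfies
\[
\sum_{(G,\alpha)\in\calF}\mu_G(\alpha)\ \ge\ \frac1{D!}.
\]
\end{lemma}

The polytope $\calM$ does not depend on $\calF$. The lemma holds because a short list of prefixes is separated by one of the hashes. Conditioning on that single node then has the same effect as conditioning on the entire prefix.

\subsection{The Hard Instances}\label{sec:hard}

We apply Lemma~\ref{lem:lp} to a program that contains the following binary nodes. The node $O$ is the value of $\Phi$ on the first $d$ input bits. For $l\in[s]$, $j\in[n]$ and $u\in[B+1]$, the node
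\[
E_{l,j,u}=\one\big(\lambda_j(Y_1\cdots Y_l)\ge u\big)
\]
is computed from $Y_1,\dots,Y_l$ only. Given an integer $\Gamma\ge2$, put $\theta=4sn\,D!$ and $\calX=[0,\theta^B]^n$, and define
\begin{equation}\label{eq:hardf}
f(\xb,\xib)=1+2\Gamma D!\,\min_{\mu\in\calM}\Big\{\mu_O(0)+\sum_{l,j,u}\big(\theta^u\mu_{E_{l,j,u}}(1)-x_j\big)_++\sum_{j=1}^n(x_j-\xi_j)_+\Big\}.
\end{equation}
For $\gb\in\Z^n_+$, write $\theta^{\gb}=(\theta^{g_1},\dots,\theta^{g_n})$.

\begin{proposition}\label{prop:recourse}
Fix $\delta>0$ and suppose that \eqref{eq:rate} holds. The function \eqref{eq:hardf} is finite and at least one everywhere. It can be written in the form \eqref{eq:recourse} in time polynomial in $|\Phi|$, $n$, $\kappa$ and the encoding lengths of $K$ and $\Gamma$. Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, then some $\rb\in\Z^n_+$ with $|\rb|=A$ satisfies $f(\theta^{\rb},\theta^{\gb})=1$ for all $\gb\ge\rb$.
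\item[(b)] Suppose that $\Phi$ is unsatisfiable and that the event in Lemma~\ref{lem:code}(c) occurs. Let $\xb\in\calX$, and let $\calG\subset\Z^n_+$ be a nonempty set with $f(\xb,\theta^{\gb})<\Gamma$ for all $\gb\in\calG$. Then the coordinatewise minimum $\rb$ of $\calG$ satisfies $|\rb|>B$.
\end{enumerate}
\end{proposition}

It remains to choose the scenarios. For $j\in[n]$ and $u\in\{0,\dots,B\}$, let $\gb^{j,u}$ have $j$th coordinate $u$ and all other coordinates $B+1$. We use
\begin{equation}\label{eq:scenarios}
\text{the } N=n(B+1)\text{ equally weighted scenarios }\theta^{\gb^{j,u}},\quad\text{with }\ \tau=1-\frac AN,\quad \tau'=1-\frac{KA}{N}.
\end{equation}
This gives our main result.

\begin{theorem}\label{thm:reduction}
For every $\delta>0$, there is a randomized algorithm with the following properties. Its input is a circuit $\Phi$ with $d$ inputs, integers $n$ and $\Gamma\ge2$, and a rational $K>1$, such that \eqref{eq:rate} holds. Its running time is polynomial in $|\Phi|$, $n$, $\kappa$ and the encoding lengths of $K$ and $\Gamma$. It outputs an instance of \eqref{eq:problem} with $n$ first-stage variables, a box $\calX$, at most $3dn^2\kappa$ equally weighted scenarios, and a level $\tau$ with $\tau'=1-K(1-\tau)>0$, such that
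\begin{enumerate}
\item[(i)] if $\Phi$ is satisfiable, then $v(\tau)=1$;
\item[(ii)] if $\Phi$ is unsatisfiable, then $v(\tau')\ge\Gamma$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\begin{remark}
Equal weights are produced by the naive kernel and by nearest neighbors, so the instances arise in the contextual model. The dimension of $\xib$ can also be reduced to two. Number the scenarios and replace $\xib^i$ by $(i,i^2)$. In the second stage, write the new parameter as a convex combination of the points $(i,i^2)$, and use the same combination of the old scenarios in \eqref{eq:hardf}. These points are in strictly convex position, so every scenario keeps its cost.
\end{remark}

\section{Optimality Properties}\label{sec:lower}

We state the complexity hypotheses in Section~\ref{sec:hyp} and identify the optimal exponent in Section~\ref{sec:exponent}. Section~\ref{sec:regimes} treats other ranges of the parameters, and Section~\ref{sec:cuts} treats methods based on cuts.

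\subsection{Assumptions}\label{sec:hyp}

We use the versions for bounded-error randomized algorithms of two standard hypotheses that go back to \citet{IP}. Each is assumed only where it is named.

\begin{assumption}[ETH]\label{as:eth}
There is $\eta>0$ such that 3-SAT with $d$ variables has no randomized algorithm with running time $O(2^{\eta d})$.
\end{assumption}

\begin{assumption}[SETH]\label{as:seth}
For every $\eta>0$, there is $k$ such that $k$-SAT with $d$ variables has no randomized algorithm with running time $O(2^{(1-\eta)d})$.
\end{assumption}

Let $\sat$ be the infimum of all $\sigma\ge0$ such that circuit satisfiability has a randomized algorithm with running time $2^{\sigma d}\poly(|\Phi|)$. Exhaustive search gives $\sat\le1$. Assumption~\ref{as:seth} implies $\sat=1$, and this is its only consequence that we use.

\subsection{The Optimal Exponent}\label{sec:exponent}

Let $\sigma_K$ be the infimum of all $\sigma\ge0$ such that some $K$-approximation runs in time $\kappa^{\sigma n}\poly(|\calI|)$. Here $K$ is fixed and $\tau$ is part of the input.

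\begin{theorem}\label{thm:exponent}
For every rational $K>1$, we have $\sigma_K=\sat$. In particular, under Assumption~\ref{as:seth}, no $K$-approximation runs in time $\beta^n\poly(|\calI|)$ with $\beta<K/(K-1)$.
\end{theorem}

The identity $\sigma_K=\sat$ is unconditional. It shows that an improvement of the base in Theorem~\ref{thm:alg} for one value of $K$ would give an improvement for every value of $K$.

\subsection{Polynomial Time, Exact Solutions, and Fixed Levels}\label{sec:regimes}

Theorem~\ref{thm:reduction} allows $K$ to vary with the input. We first let $K$ grow with $n$.

\begin{corollary}\label{cor:poly}
For every $\epsilon>0$, the method of Theorem~\ref{thm:alg} runs in polynomial time when $n\ge2$ and $K\ge1+\epsilon n/\ln n$. Under Assumption~\ref{as:eth}, there is no polynomial-time $K(n)$-approximation with $K(n)=o(n/\log n)$.
\end{corollary}

Next, we let $K$ approach one. By Helly's theorem, some $\xb_S$ with $|S|\le n+1$ is optimal for \eqref{eq:problem}, so the exact problem can be solved in time $N^{n+1}\poly(|\calI|)$.

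\begin{corollary}\label{cor:exact}
Under Assumption~\ref{as:seth}, there are no $\delta\in(0,1)$ and function $F$ such that a randomized algorithm solves \eqref{eq:problem} exactly in time $F(n)\,N^{(1-\delta)n}\poly(|\calI|)$.
\end{corollary}

The level in \eqref{eq:scenarios} tends to one as $n$ grows. In applications, it is usually a constant such as $0.95$. Drawing the scenarios from a distribution with independent coordinates gives a bound for this case.

\begin{theorem}\label{thm:fixed}
Fix rational levels $0<\tau'<\tau<1$. Under Assumption~\ref{as:seth}, no randomized algorithm finds a $(\tau,\tau')$-solution with probability at least $2/3$ in time $\beta^n\poly(|\calI|)$ if
\[
\beta<\frac{\ln\tau'}{\ln\tau'-\ln\tau}.
\]
\end{theorem}

\begin{example}
The bases in Theorems~\ref{thm:alg} and~\ref{thm:fixed} differ, but they are close at risk-averse levels. The lower bounds below are rounded down.
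\begin{center}
\begin{tabular}{l|cccc}
\hline
$(\tau,\tau')$ & $(0.90,0.80)$ & $(0.95,0.90)$ & $(0.95,0.94)$ & $(0.99,0.95)$\\ \hline
Lower bound under SETH & 1.89 & 1.94 & 5.84 & 1.24\\
Random scenario generation & 2 & 2 & 6 & 1.25\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{remark}
The lower bounds in Sections~\ref{sec:exponent} and~\ref{sec:regimes} remain valid if the cost may also exceed $v(\tau)$ by any constant factor. It suffices to take $\Gamma$ larger than that factor in the proofs.
\end{remark}

\subsection{Methods Based on Cuts}\label{sec:cuts}

A \emph{cut} at $(\xb,\xib)$ is an affine function that is at most $f$ everywhere and equals $f$ at $(\xb,\xib)$. An optimal dual solution $\bm\pi$ of \eqref{eq:recourse} gives the cut $\bm\pi^\top(\bm h-\bm T\xb-\bm C\xib)$. A \emph{cut-based method} knows $\calX$, the scenarios, the weights and the level. It learns about $f$ only by requesting cuts from an oracle, and it must work for every valid oracle. All its other computation is free. This model covers Benders decomposition and the generic form of SiCG.

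\begin{theorem}\label{thm:cuts}
Fix a rational $K>1$ and $\delta\in(0,1)$. Consider a randomized cut-based method that, on every instance with $\tau'=1-K(1-\tau)>0$, returns with probability at least $2/3$ a point $\xb\in\calX$ with $Q_{\tau'}(\xb)<2v(\tau)$. For all sufficiently large $n$, it requests in the worst case at least $\kappa^{(1-\delta)n}$ cuts on instances with $n$ first-stage variables and polynomially many scenarios.
\end{theorem}

The second stage used for Theorem~\ref{thm:cuts} has exponentially many rows, which the oracle hides. Lemma~\ref{lem:lp} is what allows Theorem~\ref{thm:reduction} to reach the same base with a second stage of polynomial size that the algorithm may inspect.

\section{Conclusion}\label{sec:conclusion}

We have shown that two-stage quantile minimization with tail inflation $K$ has the same optimal exponent as circuit satisfiability with $n\log_2(K/(K-1))$ inputs, when the level is part of the input. Under SETH, random scenario generation therefore has the best possible worst-case base, and no mixed-integer formulation or decomposition scheme can lower it. Under ETH, the same method attains the best order of inflation that is possible in polynomial time.

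Two questions remain open. For fixed levels, there is a gap between the bases in Theorems~\ref{thm:alg} and~\ref{thm:fixed}. In addition, our instances use widely separated numerical scales and a general second stage. We do not know the optimal base when the Lipschitz constant of the cost is polynomially bounded relative to the optimal value and the diameter of $\calX$, or for specific recourse problems such as appointment scheduling.

\appendix

\section{Mathematical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:alg}}

We use the main theorem of \citet{CG}, which states the following. Minimize a linear function over a closed convex subset of $\R^{n'}$, subject to $k$ independent and identically distributed closed convex constraints. Suppose that, for every finite collection of constraints, the feasible set has nonempty interior and the minimizer exists and is unique. Let $\mathsf V$ be the conditional probability that a fresh constraint is violated by the minimizer. Then, for $\varepsilon\in(0,1)$,
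\begin{equation}\label{eq:cg}
\Prob(\mathsf V>\varepsilon)\le\Prob\big(\mathrm{Bin}(k,\varepsilon)\le n'-1\big).
\end{equation}

These conditions hold for \eqref{eq:master} in the space $\R\times\operatorname{aff}\calX$, whose dimension is at most $n+1$. Indeed, each set \eqref{eq:master} is a polyhedron that contains $[t,\infty)\times\calX$ for large $t$, and its only recession direction increases $t$. There are finitely many such polyhedra. Hence, for one sufficiently small $\eta>0$, the lexicographic minimum of each is the unique minimizer of $t+\eta x_1+\dots+\eta^nx_n$.

Since $V([N])=\emptyset$, the algorithm stops within $N$ iterations. At termination, $Q_{\tau'}(\xb_S)\le t_S$. Let $\xb^\star$ be optimal for \eqref{eq:problem}, and put
\[
I=\{i\mid f(\xb^\star,\xib^i)\le v(\tau)\},\qquad \bar\tau=w(I)\ge\tau .
\]
If the final set $S$ lies in $I$, then $t_S\le v(\tau)$ and the run succeeds.

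We may generate the run from independent draws $i_1,i_2,\dots$ with law $w$, since a repeated draw changes nothing. Let $S_k=\{i_1,\dots,i_k\}$, and let $M$ be the first $k\ge0$ with $w(V(S_k))\le1-\tau'$. Let $\Prob_I$ be the law under which each draw is conditioned to lie in $I$. Under $\Prob_I$, the time $M$ is finite almost surely, because $V(I)\cap I=\emptyset$. The success probability is at least
\[
\sum_{k\ge0}\Prob(M=k,\ S_k\subseteq I)=\sum_{k\ge0}\bar\tau^{\,k}\,\Prob_I(M=k)=\E_I\big[\bar\tau^{\,M}\big].
\]

Put $\varepsilon=1-\tau'/\bar\tau$. If $M>k$, then
\[
w(V(S_k)\cap I)>(1-\tau')-(1-\bar\tau)=\varepsilon\bar\tau .
\]
Applying \eqref{eq:cg} under $\Prob_I$ gives $\Prob_I(M>k)\le\Prob(\mathrm{Bin}(k,\varepsilon)\le n)$. Thus, $M$ is stochastically dominated by the time of the $(n+1)$st success in independent trials with success probability $\varepsilon$. That time is a sum of $n+1$ independent geometric variables. Since $k\mapsto\bar\tau^{\,k}$ is nonincreasing,
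\[
\E_I\big[\bar\tau^{\,M}\big]\ge\Big(\frac{\bar\tau\varepsilon}{1-\bar\tau(1-\varepsilon)}\Big)^{n+1}
=\Big(\frac{\bar\tau-\tau'}{1-\tau'}\Big)^{n+1}\ge\Big(\frac{\tau-\tau'}{1-\tau'}\Big)^{n+1}.
\]
Finally, $\lceil2\kappa^{n+1}\rceil$ independent runs all fail with probability at most $e^{-2}<1/3$. \qed

\subsection{Proof of Lemma~\ref{lem:items}}

The first identity follows from $\sum_{k=1}^m\sum_{i=k}^m1/i=m$. Put $c_{m+1}=0$, so that $c_k-c_{k+1}=R/(nk)$. For every $j$,
\[
\rho_j\ \ge\ \sum_{k=1}^m(c_k-c_{k+1})\,\one(\rho_j\ge c_k),
\]
because the right-hand side telescopes to the largest of $c_1,\dots,c_{m+1}$ that is at most $\rho_j$. Summing over $j$ gives $R\ge R\sum_k\phi_k/k$. By the inequality of arithmetic and geometric means, $\prod_k(\phi_k/k)\le m^{-m}$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

The proof has three steps.

\textit{Step 1: Item sizes.} Condition~\eqref{eq:rate} implies $n>m$. By \eqref{eq:mb} and \eqref{eq:rate},
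\[
(s+1)m\le\frac{dm}{b}+2m\le(n-m)\ln\kappa .
\]
Since $1-m/n\ge e^{-m/(n-m)}$, we get $(1-m/n)^{s+1}\ge1/\kappa$. Hence
\begin{equation}\label{eq:decay}
(1-m/n)^s\ge(1+m/n)/\kappa .
\end{equation}
Starting from $B_0=B$, define for $l\in[s]$ and $k\in[m]$
\[
c_{l,k}=\frac{B_{l-1}}n\sum_{i=k}^m\frac1i,\qquad B_l=B_{l-1}-\sum_{k=1}^m\lceil c_{l,k}\rceil .
\]
Then $B_l\ge(1-m/n)B_{l-1}-m$. By induction, \eqref{eq:decay} and $B\ge sn\kappa$,
\[
B_l\ge(1-m/n)^lB-lm\ge\frac B\kappa+\frac{Bm}{n\kappa}-sm\ge\frac B\kappa\qquad(0\le l\le s).
\]
In particular, all $c_{l,k}$ are positive. Put $A=B-B_s$. Then $1\le A\le B(1-1/\kappa)=B/K$.

\textit{Step 2: Item positions.} Encode each pair $(a,k)$ of a word and an index $k\in[m]$ by a distinct binary string of length $\nu$, by writing down the length of $a$, its padded letters, and $k$. We can take $\nu=O(d+\log n)$ with $2^\nu\ge mn$. Identify these strings with elements of the field with $2^\nu$ elements, and also with the integers $0,\dots,2^\nu-1$. Draw a uniformly random polynomial $\psi$ of degree less than $mL$ over this field, and put
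\[
j(a,k)=1+\big(\psi(a,k)\bmod n\big).
\]
The positions of any $mL$ distinct pairs are independent. Each takes any given value with probability at most $1/n+2^{-\nu}\le(1+1/m)/n$.

For a word $a$ of length $l$, let $a^-$ be obtained by deleting its last letter. Give the empty sequence the load $\bm0$, and define
\[
\lb(a)=\lb(a^-)+\sum_{k=1}^m\lceil c_{l,k}\rceil\,\bm e_{j(a,k)},
\]
where $\bm e_j$ is the $j$th unit vector. Then $|\lb(a)|=B-B_l$, and properties (a) and (b) follow.

\textit{Step 3: Few words fit.} Fix $\rb\in\Z^n_+$ with $|\rb|\le B$, and say that $a$ \emph{fits} if $\lb(a)\le\rb$. Prefixes of fitting words fit. Hence, if at least $L$ words fit, there is a prefix-closed set $\calT$ of exactly $L$ words, all of which fit.

Such a set is a tree with $L$ nodes below the root. List its $L+1$ nodes in breadth-first order, and record for each node which of its $2^b$ children are present. The resulting binary string has $L$ ones and determines $\calT$. The number of possible sets $\calT$ is therefore at most
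\[
\binom{2^b(L+1)}{L}\le(2e\,2^b)^L .
\]

Fix $\calT$ and reveal its $mL$ independent positions word by word, in order of length. Suppose that all words revealed so far fit, and let the next word $a$ have length $l$. The vector $\rhob=\rb-\lb(a^-)$ is already determined. It is nonnegative, and $|\rhob|\le B_{l-1}$. The word $a$ fits only if $\rho_{j(a,k)}\ge c_{l,k}$ for all $k$. By Lemma~\ref{lem:items} with $R=B_{l-1}$, this has conditional probability at most
\[
\Big(1+\frac1m\Big)^m\frac{m!}{m^m}\le e^{2-m}\sqrt m ,
\]
where we used $m!\le e\,m^{m+1/2}e^{-m}$.

By \eqref{eq:mb}, we have $2e\,2^b\cdot e^{2-m}\sqrt m\le1/2$. Thus, at least $L$ words fit $\rb$ with probability at most $2^{-L}$. There are at most $(B+1)^n$ vectors $\rb$, and $(B+1)^n2^{-L}\le2^{-7}<0.01$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:lp}}

We first show that the sum is positive on $\calM$. Suppose that it vanishes at some $\mu\in\calM$. By (M2), any event that involves at most five nodes has a well-defined probability under $\mu$.

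Say that a set $U$ of one or two nodes \emph{determines $l$ letters} if the following holds. For each joint value $\alpha$ with $\mu_U(\alpha)>0$, there is a word $a^\alpha$ of length $l$ such that
\[
\mu(Y_i=a^\alpha_i\mid U=\alpha)=1\qquad\text{for each } i\le l .
\]
The set $\{Y_1\}$ determines one letter. Now suppose that $U$ determines $l$ letters.

\textit{Step 1: The words $a^\alpha$ are admissible.} We claim that every node $G$ of stage at most $l$ satisfies
\begin{equation}\label{eq:pinned}
\mu\big(G=G(a^\alpha)\mid U=\alpha\big)=1 .
\end{equation}
We use induction along the program. For input nodes, this is the definition. For another node $G$, consider the set consisting of $U$, $G$ and the arguments of $G$. It has at most five nodes. Given $U=\alpha$, the arguments take their values on $a^\alpha$ with probability one, by the induction hypothesis and (M2). Then (M3) gives \eqref{eq:pinned} for $G$.

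It follows that $\mu_G(G(a^\alpha))\ge\mu_U(\alpha)>0$. Hence $(G,G(a^\alpha))\notin\calF$, and $a^\alpha$ is admissible.

\textit{Step 2: A single hash node determines $l$ letters.} We have $H_{p,l}(a)=\sum_{i\le l}a_ip^{\,l-i}\bmod P$. Since $P>2^b$, two distinct words of length $l$ give distinct polynomials in $p$ of degree less than $s$. They collide for fewer than $s$ values of $p$. There are at most $L$ admissible words of length $l$, and $P>sL^2$. We can therefore choose $p$ such that $H_{p,l}$ is injective on these words.

Fix $i\le l$ and consider the distribution on $U\cup\{H_{p,l},Y_i\}$. By \eqref{eq:pinned}, given $U=\alpha$, the pair $(H_{p,l},Y_i)$ equals $(H_{p,l}(a^\alpha),a^\alpha_i)$. Thus, with probability one, $H_{p,l}$ is the hash of a unique admissible word of length $l$, and $Y_i$ is the $i$th letter of that word. This statement involves only $H_{p,l}$ and $Y_i$. Hence $\{H_{p,l}\}$ determines $l$ letters.

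\textit{Step 3: Conclusion.} If $l<s$, Step~2 shows that $\{H_{p,l},Y_{l+1}\}$ determines $l+1$ letters. By induction, some set determines $s$ letters. Step~1 then gives an admissible word of length $s$, a contradiction.

The sum is therefore positive on $\calM$. Its minimum is attained at a vertex, where at least one of its terms is positive. The polytope $\calM$ is defined by nonnegativity and by equations in $D$ variables whose coefficients and right-hand sides lie in $\{0,\pm1\}$. By Cramer's rule, each coordinate of a vertex is an integer divided by a determinant of absolute value at most $D!$. A positive coordinate is thus at least $1/D!$. \qed

\subsection{Proof of Proposition~\ref{prop:recourse}}

The bits of the inputs are extracted by nodes with one argument. By Lemma~\ref{lem:code}(a), each $E_{l,j,u}$ is computed from the bits of $Y_1,\dots,Y_l$ by a Boolean circuit that can be constructed in polynomial time. There are $sn(B+1)$ such nodes. Hence $D$ and the description of $\calM$ have polynomial size, and $\theta^{B+1}$ has polynomial bit length.

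To obtain the form \eqref{eq:recourse}, let $\yb$ consist of $\mu$, one variable for each positive part in \eqref{eq:hardf}, and one variable constrained to be at least one. Since $\calM$ is nonempty and all terms are nonnegative, $f$ is finite and at least one.

For (a), let $a$ be a word of length $s$ whose first $d$ bits satisfy $\Phi$. Put $\rb=\lb(a)$ and $\xb=\theta^{\rb}\in\calX$, and let $\mu$ consist of the point masses defined by $a$. Then $\mu_O(0)=0$. If $\mu_{E_{l,j,u}}(1)=1$, then $u\le r_j$ by Lemma~\ref{lem:code}(b), so $\theta^u\le x_j$. The first sum in \eqref{eq:hardf} therefore vanishes. The second vanishes at $\xib=\theta^{\gb}$ whenever $\gb\ge\rb$.

For (b), suppose that $|\rb|\le B$. For every $\gb\in\calG$, the minimum in \eqref{eq:hardf} is less than $1/(2D!)\le1/2$. For each $j$, choosing $\gb\in\calG$ with $g_j=r_j$ gives $x_j\le\theta^{r_j}+1/2$. Let $\mu$ attain the minimum for one $\gb\in\calG$. Then $\mu_O(0)<1/(2D!)$. Since $r_j+1\le B+1$, we also have
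\[
\theta^{r_j+1}\mu_{E_{l,j,r_j+1}}(1)\le x_j+\tfrac12\le2\theta^{r_j}\qquad\text{for all } l,j .
\]
Let $\calF$ consist of $(O,0)$ and the $sn$ pairs $(E_{l,j,r_j+1},1)$. Then
\[
\sum_{(G,\alpha)\in\calF}\mu_G(\alpha)<\frac1{2D!}+\frac{2sn}\theta=\frac1{D!}.
\]
Every admissible word $a$ has $\lb(a)\le\rb$, so there are fewer than $L$ of them by Lemma~\ref{lem:code}(c). No word of length $s$ is admissible, because $\Phi$ is unsatisfiable. This contradicts Lemma~\ref{lem:lp}. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

Use the function \eqref{eq:hardf} and the scenarios \eqref{eq:scenarios}. We have $N\le n(sn\kappa+2)\le3dn^2\kappa$. Also $\tau'>0$, because $KA\le B<N$. For $\rb\in\{0,\dots,B+1\}^n$, the inequality $\gb^{j,u}\ge\rb$ fails exactly when $u<r_j$. Hence
\begin{equation}\label{eq:count}
\#\big\{(j,u)\;\big|\;\gb^{j,u}\not\ge\rb\big\}=|\rb| .
\end{equation}

If $\Phi$ is satisfiable, Proposition~\ref{prop:recourse}(a) and \eqref{eq:count} give a decision of cost one in at least $N-A$ scenarios. Since $f\ge1$, we get $v(\tau)=1$.

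Now let $\Phi$ be unsatisfiable, and let the event in Lemma~\ref{lem:code}(c) occur. Suppose that $Q_{\tau'}(\xb)<\Gamma$ for some $\xb\in\calX$. Let $\calG$ be the set of vectors $\gb^{j,u}$ whose scenarios have cost less than $\Gamma$. It omits at most $KA\le B$ of the $N$ vectors. Let $\rb$ be its coordinatewise minimum. Every vector counted in \eqref{eq:count} is omitted, so $|\rb|\le B$. This contradicts Proposition~\ref{prop:recourse}(b). \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

We first show that $\sat\le\sigma_K$. Suppose that a $K$-approximation runs in time $\kappa^{\sigma n}\poly(|\calI|)$, and fix $\delta>0$. Given $\Phi$, choose
\begin{equation}\label{eq:choosen}
n=\frac{(1+\delta)\,d\ln2}{\ln\kappa}+O(1)
\end{equation}
so that \eqref{eq:rate} holds. Apply Theorem~\ref{thm:reduction} with $\Gamma=2$, run the $K$-approximation, and accept if its output satisfies $Q_{\tau'}(\xb)<2$. A satisfiable circuit is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $0.01$. The running time is $2^{\sigma(1+\delta)d}\poly(|\Phi|)$. Letting $\delta\downarrow0$ gives $\sat\le\sigma$.

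For the converse, we shorten the random seed of Algorithm~\ref{alg:rsg} by pairwise independent hashing, as in \citet{PP}. Suppose that circuit satisfiability can be decided in time $2^{\sigma d}\poly(|\Phi|)$. Round the sampling probabilities of Algorithm~\ref{alg:rsg} to polynomially many binary digits. One run then uses a polynomial number $\nu$ of random bits and succeeds with probability at least $\kappa^{-(n+1)}/2$.

Put $d=\lceil\log_2(20\kappa^{n+1})\rceil$, and draw a uniformly random affine map $\chi:\{0,1\}^d\to\{0,1\}^\nu$ over the field with two elements. Its values are uniform and pairwise independent. The number of $z\in\{0,1\}^d$ for which the run with bits $\chi(z)$ succeeds has mean at least $10$, and its variance is at most its mean. By Chebyshev's inequality, this number is positive with probability at least $0.9$.

Let $\xb(z)$ be the output of the run with bits $\chi(z)$. The map $z\mapsto Q_{\tau'}(\xb(z))$ is computed by a circuit of polynomial size, and its values are rationals of polynomial length. We find a minimizing $z$ by binary search on the value, followed by fixing the bits of $z$ one at a time. This takes polynomially many satisfiability tests with at most $d$ inputs. Repeating each test makes their total error probability at most $0.1$.

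With probability at least $0.8$, the resulting $\xb(z)$ is a $(\tau,\tau')$-solution. The running time is $2^{\sigma d}\poly(|\calI|)=\kappa^{\sigma n}\poly(|\calI|)$. Hence $\sigma_K\le\sat$. The last assertion of the theorem follows from $\sat=1$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

If $K\ge1+\epsilon n/\ln n$, then $\kappa^{n+1}\le e^{(n+1)/(K-1)}\le n^{2/\epsilon}$. This proves the first assertion.

Suppose that a polynomial-time $K(n)$-approximation exists with $K(n)=o(n/\log n)$. Fix $\eta>0$. Given a 3-CNF formula with $d$ variables, put
\[
\delta=1,\qquad n=2^{\lceil\eta d\rceil},\qquad K=\frac n{4d}.
\]
For large $d$, we have $n\ge2m$, $K\ge2$ and $K(n)\le K$. Since $\ln\kappa\ge1/K$, we also have
\[
(n-m)\ln\kappa\ge2d\ge2d\ln2+2m
\]
for large $d$, so \eqref{eq:rate} holds. Quantiles are nondecreasing in the level, so the given algorithm is a $K$-approximation on the instance from Theorem~\ref{thm:reduction}. It therefore decides the formula, as in the previous proof.

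Since $\kappa\le2$, the total time is polynomial in $n$ and $d$, with a degree that does not depend on $\eta$. As $\eta$ is arbitrary, this contradicts Assumption~\ref{as:eth}. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Suppose that such an algorithm exists, and use Theorem~\ref{thm:reduction} with the same $\delta$ and with $\Gamma=2$. Fix an integer $n>m$. Given $\Phi$, choose an integer $\kappa\ge2$ with
\[
\kappa=\Theta\big(2^{(1+\delta)d/(n-m)}\big)
\]
so that \eqref{eq:rate} holds, and put $K=\kappa/(\kappa-1)$. The instance has $N=O(d\kappa)$ scenarios. If $\Phi$ is satisfiable, then $v(\tau)=1$. Otherwise, $v(\tau)\ge v(\tau')\ge2$ with probability at least $0.99$.

An exact solution thus decides $\Phi$ in time $\kappa^{(1-\delta)n+c}\poly(|\Phi|)$, where the constant $c$ does not depend on $n$. It follows that
\[
\sat\le(1+\delta)\,\frac{(1-\delta)n+c}{n-m}\qquad\text{for every } n>m .
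\]
Letting $n\to\infty$ gives $\sat\le1-\delta^2$, which contradicts Assumption~\ref{as:seth}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Suppose that such an algorithm exists. We may assume that $\beta>1$. Put $K_0=\ln\tau'/\ln\tau$, so that $\beta<K_0/(K_0-1)$. Choose a rational $K>K_0$ and $\delta>0$ such that $\kappa=K/(K-1)$ satisfies
\[
(1+\delta)\ln\beta<\ln\kappa .
\]
Since $\tau^K<\tau'$, there is a rational $\eta>0$ with $(\tau+2\eta)^K<\tau'-\eta$.

Given $\Phi$, choose $n$ as in \eqref{eq:choosen} and construct \eqref{eq:hardf} with $\Gamma=2$. By bisection, find a dyadic rational $\omega\in(0,1)$ with $\tau+\eta\le\omega^A\le\tau+2\eta$. Let $\gb$ be a random vector with independent coordinates in $\{0,\dots,B+1\}$ and $\Prob(g_j\ge u)=\omega^u$ for $0\le u\le B+1$. Then
\[
\Prob(\gb\ge\rb)=\omega^{|\rb|}\qquad\text{for all }\rb\in\{0,\dots,B+1\}^n .
\]
Draw $N=O(\eta^{-2}n\log(B+2))$ independent copies of $\gb$, and use the vectors $\theta^{\gb}$ as equally weighted scenarios. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the empirical frequency of $\{\gb\ge\rb\}$ is within $\eta$ of $\omega^{|\rb|}$ for all such $\rb$. Assume that this event occurs.

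If $\Phi$ is satisfiable, Proposition~\ref{prop:recourse}(a) gives a decision of cost one on scenarios of weight at least $\omega^A-\eta\ge\tau$. Hence $v(\tau)=1$.

Let $\Phi$ be unsatisfiable, and let the event in Lemma~\ref{lem:code}(c) occur. Fix $\xb\in\calX$. If any scenarios have cost less than two, then by Proposition~\ref{prop:recourse}(b) they all satisfy $\gb\ge\rb$ for one $\rb$ with $|\rb|>B\ge KA$. Their weight is at most
\[
\omega^{KA}+\eta\le(\tau+2\eta)^K+\eta<\tau' .
\]
Hence $v(\tau')\ge2$.

A $(\tau,\tau')$-solution therefore decides $\Phi$ with bounded error. The running time is $\beta^n\poly(|\Phi|)$, so $\sat\le(1+\delta)\ln\beta/\ln\kappa<1$. This contradicts Assumption~\ref{as:seth}. \qed

\subsection{Proof of Theorem~\ref{thm:cuts}}

Let $d$ be the largest integer that satisfies \eqref{eq:rate}. Then $2^d=\Omega(\kappa^{n/(1+\delta)})$, and $B$ and $L$ are polynomial in $n$. Fix a map $\lb$ for which the event in Lemma~\ref{lem:code}(c) occurs. In this proof, put $\theta=2n+1$, and use $\calX=[0,\theta^B]^n$ with the scenarios and levels \eqref{eq:scenarios}.

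Let $\calR_0=\{\rb\in\Z^n_+\mid|\rb|\le B\}$. For each word $a$ of length $s$, let $\calR_a=\{\rb\in\calR_0\mid\lb(a)\not\le\rb\}$, which contains $\bm 0$. Define
\[
f_a(\xb,\xib)=1+\max_{\rb\in\calR_a}\Big(\theta-\sum_{j=1}^n\theta^{-r_j}x_j\Big)_++\sum_{j=1}^n(x_j-\xi_j)_+ ,
\]
and define $f_0\ge f_a$ in the same way from $\calR_0$. These are maxima of finitely many affine functions, so they have the form \eqref{eq:recourse}.

At $\xb=\theta^{\lb(a)}$, the maximum in $f_a$ vanishes, because each $\rb\in\calR_a$ has a coordinate with $r_j<\lambda_j(a)$. By \eqref{eq:count}, the instance with cost $f_a$ has $v(\tau)=1$.

\textit{Step 1: One point solves fewer than $L$ instances.} Let $\xb\in\calX$. Let $\calG(\xb)$ be the set of vectors $\gb^{j,u}$ with $\xb\le2\theta^{\gb^{j,u}}$, which does not depend on $a$. Suppose that $Q_{\tau'}(\xb)<2$ for the cost $f_a$. Every scenario of cost less than two belongs to $\calG(\xb)$, so $\calG(\xb)$ omits at most $B$ vectors. By \eqref{eq:count}, its coordinatewise minimum $\rb(\xb)$ lies in $\calR_0$. Moreover,
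\[
\sum_{j=1}^n\theta^{-r_j(\xb)}x_j\le2n=\theta-1 .
\]
If $\rb(\xb)$ belonged to $\calR_a$, every scenario would have cost at least two. Hence $\lb(a)\le\rb(\xb)$, which holds for fewer than $L$ words $a$.

\textit{Step 2: One cut distinguishes fewer than $L$ instances from $f_0$.} At a query $(\xb,\xib)$, let the oracle for $f_0$ choose a maximizing $\rb\in\calR_0$ by a fixed rule and return a corresponding active affine piece. If $\rb\in\calR_a$, this piece is at most $f_a$ everywhere. At the query it equals $f_0\ge f_a$, so it is also a cut for $f_a$. Let the oracle for $f_a$ give the same answer in this case, and any active piece otherwise. For each query, the two answers differ for fewer than $L$ words $a$.

\textit{Step 3: Counting.} Suppose that the method requests at most $J$ cuts on each instance $f_a$. Fix its random choices, and run it against the oracle for $f_0$, stopping it if it asks for more than $J$ cuts. By Step~2, the run against $f_a$ is identical for all but at most $JL$ words $a$. By Step~1, the output of this common run is correct for fewer than $L$ words.

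For a uniformly random word of length $s$, the success probability is therefore at most $(J+1)L/2^{bs}$. Since it is at least $2/3$, we obtain $J+1\ge2^{d+1}/(3L)$. As $1/(1+\delta)>1-\delta$, this gives $J\ge\kappa^{(1-\delta)n}$ for large $n$. \qed

\begin{thebibliography}{30}

\bibitem[{Amaldi and Kann(1998)}]{AK}
Amaldi, E., Kann, V., 1998. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoretical Computer Science 209, 237--260.

\bibitem[{Arora et~al.(1997)}]{ABSS}
Arora, S., Babai, L., Stern, J., Sweedyk, Z., 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Computer and System Sciences 54, 317--331.

\bibitem[{Benati and Rizzi(2007)}]{BR}
Benati, S., Rizzi, R., 2007. A mixed integer linear programming formulation of the optimal mean/value-at-risk portfolio problem. European Journal of Operational Research 176, 423--434.

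\bibitem[{Berman and Karpinski(2002)}]{BermanKarpinski}
Berman, P., Karpinski, M., 2002. Approximating minimum unsatisfiability of linear equations, in: ACM-SIAM Symposium on Discrete Algorithms.

\bibitem[{Bertsimas and Kallus(2020)}]{BK}
Bertsimas, D., Kallus, N., 2020. From predictive to prescriptive analytics. Management Science 66, 1025--1044.

\bibitem[{Bitansky et~al.(2024)}]{BHIRW}
Bitansky, N., Harsha, P., Ishai, Y., Rothblum, R.D., Wu, D.J., 2024. Dot-product proofs and their applications, in: IEEE Symposium on Foundations of Computer Science.

\bibitem[{Calafiore and Campi(2005)}]{CC}
Calafiore, G., Campi, M.C., 2005. Uncertain convex programs: Randomized solutions and confidence levels. Mathematical Programming 102, 25--46.

\bibitem[{Campi and Garatti(2008)}]{CG}
Campi, M.C., Garatti, S., 2008. The exact feasibility of randomized solutions of uncertain convex programs. SIAM Journal on Optimization 19, 1211--1230.

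\bibitem[{Chin et~al.(2018)}]{CCN}
Chin, T.J., Cai, Z., Neumann, F., 2018. Robust fitting in computer vision: Easy or hard? arXiv:1802.06464.

\bibitem[{Esmer et~al.(2023)}]{EKMNS}
Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R., 2023. Optimally repurposing existing algorithms to obtain exponential-time approximations. arXiv:2306.15331.

\bibitem[{Fischler and Bolles(1981)}]{FB}
Fischler, M.A., Bolles, R.C., 1981. Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography. Communications of the ACM 24, 381--395.

\bibitem[{Gao(2026)}]{Gao}
Gao, S., 2026. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

\bibitem[{Guruswami et~al.(2026)}]{GLRZ}
Guruswami, V., Lin, B., Ren, X., Zheng, X., 2026. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

\bibitem[{Guruswami et~al.(2024)}]{GRS}
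Guruswami, V., Ren, X., Sandeep, S., 2024. Baby PIH: Parameterized inapproximability of Min CSP, in: Computational Complexity Conference.

\bibitem[{Hair and Sahai(2026)}]{HS}
Hair, I.M., Sahai, A., 2026. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.

\bibitem[{Impagliazzo and Paturi(2001)}]{IP}
Impagliazzo, R., Paturi, R., 2001. On the complexity of $k$-SAT. Journal of Computer and System Sciences 62, 367--375.

\bibitem[{Joseph and Barron(2014)}]{JB}
Joseph, A., Barron, A.R., 2014. Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Transactions on Information Theory 60, 919--942.

\bibitem[{Luedtke(2014)}]{Luedtke}
Luedtke, J., 2014. A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. Mathematical Programming 146, 219--244.

\bibitem[{Luedtke and Ahmed(2008)}]{LA}
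Luedtke, J., Ahmed, S., 2008. A sample approximation approach for optimization with probabilistic constraints. SIAM Journal on Optimization 19, 674--699.

\bibitem[{Luedtke et~al.(2010)}]{LAN}
Luedtke, J., Ahmed, S., Nemhauser, G.L., 2010. An integer programming approach for linear programs with probabilistic constraints. Mathematical Programming 122, 247--272.

\bibitem[{Marx(2013)}]{Marx}
Marx, D., 2013. Completely inapproximable monotone and antimonotone parameterized problems. Journal of Computer and System Sciences 79, 144--151.

\bibitem[{Matou\v{s}ek(1995)}]{Matousek}
Matou\v{s}ek, J., 1995. On geometric optimization with few violated constraints. Discrete \& Computational Geometry 14, 365--384.

\bibitem[{Nemirovski and Shapiro(2006)}]{NS}
Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. SIAM Journal on Optimization 17, 969--996.

\bibitem[{Paturi and Pudl\'ak(2010)}]{PP}
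Paturi, R., Pudl\'ak, P., 2010. On the complexity of circuit satisfiability, in: ACM Symposium on Theory of Computing.

\bibitem[{Pavlikov et~al.(2017)}]{PVP}
Pavlikov, K., Veremyev, A., Pasiliao, E.L., 2017. Optimization of value-at-risk: Computational aspects of MIP formulations. Journal of the Operational Research Society.

\bibitem[{Sherali and Adams(1990)}]{SA}
Sherali, H.D., Adams, W.P., 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3, 411--430.

\bibitem[{Tsang et~al.(2025)}]{TSW}
Tsang, M.Y., Sit, T., Wong, H.Y., 2025. Contextual quantile minimization for two-stage stochastic programs. arXiv:2511.17020.

\bibitem[{Umans(1999)}]{Umans}
Umans, C., 1999. Hardness of approximating $\Sigma_2^p$ minimization problems, in: IEEE Symposium on Foundations of Computer Science.

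\bibitem[{Verd\'u(1996)}]{Verdu}
Verd\'u, S., 1996. The exponential distribution in information theory. Problems of Information Transmission 32, 86--95.

\bibitem[{Wozencraft and Reiffen(1961)}]{WR}
Wozencraft, J.M., Reiffen, B., 1961. Sequential Decoding. MIT Press.

\end{thebibliography}

\end{document}
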